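# The Cost of Reversing the Steps in Modified PDHG with Fixed Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Esser, Zhang and Chan study two modifications of the primal-dual hybrid gradient method, PDHGMu and PDHGMp, and observe nearly the same performance for both. We determine how different they can be for fixed step sizes satisfying $\alpha\delta\|A\|^2\le1$. We construct a convex problem in two variables on which PDHGMu finds the exact minimizer in finitely many steps from every starting point. On the same problem, PDHGMp converges more slowly than a prescribed rate from every positive starting point. One problem works for all step sizes with $\alpha\delta\|A\|^2<1$.

Worst case performance on a given problem with a saddle point is much less sensitive. Measure the error of each method in its natural seminorm. If one method reduces every error of size at most $R$ to $\varepsilon$ within $K\ge2$ iterations, then the other reaches $2\varepsilon$ within $O(K+K\log(R/\varepsilon)/\log K)$ iterations. Explicit linear programs show that this order is sharp. The upper bound comes from a Lyapunov function that couples the two methods. The examples and the iteration bound carry over to the two orders of Douglas Rachford splitting.

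## 1 Introduction

Splitting methods for

$$\min_{u\in\mathbb R^m} J(Au)+H(u)\tag{P}$$

handle $J$ and $H$ in separate steps, so they usually come in two versions. In the framework of Esser, Zhang and Chan [5], PDHGMu extrapolates the primal variable and PDHGMp extrapolates the dual variable. The method is also due to Pock, Cremers, Bischof and Chambolle [8] and was analyzed further in [2]. Douglas Rachford splitting and ADMM involve the same choice of order.

The convergence theorem in [5, Theorem 4.6] treats the two versions alike. Their numerical results are so close that those for PDHGMp are omitted. The same paper also reverses the roles of $J$ and $H$ in a constrained $l_1$ problem and reports similar rates. We ask how far these observations can be turned into a theorem.

The closest earlier results concern exact equivalence. Yan and Yin [9] show that the two orders of ADMM are equivalent when one function is quadratic, as the fidelity term is in TV denoising and deblurring. Bauschke and Moursi [1] show that the two Douglas Rachford operators have isometric fixed point sets, and they relate the iterates when one of the underlying operators is affine. Rate estimates such as those in [2, 3] hold for both orders, but they do not compare the two on a given problem. We know of no earlier comparison of the iteration counts when neither proximal map is affine.

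We prove three results.

- **The two runs stay close for all time.** Runs from a common starting point remain within five times the initial residual of each other (Theorem 3.2).
- **The worst case cost of reversal is a factor of order $1+\log(R/\varepsilon)/\log K$.** Here $K$ iterations suffice for one method to reduce every error of size at most $R$ to $\varepsilon$, and the other method is asked to reach $2\varepsilon$. Theorem 3.3 gives the upper bound and Theorem 4.1 the lower bound. In particular, the methods have the same polynomial worst case rates on every problem with a saddle point.
- **The rates of individual runs can be arbitrarily far apart.** One method can find the minimizer exactly from every starting point while the other is arbitrarily slow from every positive starting point. No choice of fixed step sizes with $\alpha\delta\|A\|^2<1$ removes the difference (Theorem 5.2).

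Arbitrarily slow convergence of splitting methods is itself known; see [3] for an example in infinite dimensions. What is new in Theorem 5.2 is that the order of the steps decides whether it occurs. Our examples are built for this purpose, with data on many scales, and are not TV problems. We do not treat variable step sizes.

Section 2 writes both algorithms in terms of the same two reflections. Section 3 proves the comparison theorems, and Sections 4 and 5 give the examples. Section 6 extends the results to Douglas Rachford splitting.

## 2 Background and Notation

Let $H$ and $J$ be closed proper convex functions on $\mathbb R^m$ and $\mathbb R^n$, and let $A\in\mathbb R^{n\times m}$. We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and

$$\operatorname{prox}_F(x)=\arg\min_y\ F(y)+\tfrac12|y-x|^2 .$$

Both $\operatorname{prox}_F$ and $2\operatorname{prox}_F-I$ are nonexpansive. Let $Z$ be the set of saddle points $z=(u,p)$ of $\langle p,Au\rangle-J^*(p)+H(u)$. Throughout, the step sizes $\alpha,\delta>0$ are fixed and

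$$\gamma:=\sqrt{\alpha\delta}\,\|A\|\le1 .$$

### 2.1 The Two Modified PDHG Algorithms

After a shift of one index, algorithms (39) and (42) of [5] take the following form.

---

**Algorithm: PDHGMu**, written $z^{k+1}=T_uz^k$

$$u^{k+1}=\operatorname{prox}_{\alpha H}(u^k-\alpha A^Tp^k)$$
$$p^{k+1}=\operatorname{prox}_{\delta J^*}\big(p^k+\delta A(2u^{k+1}-u^k)\big)$$

---

**Algorithm: PDHGMp**, written $z^{k+1}=T_pz^k$

$$p^{k+1}=\operatorname{prox}_{\delta J^*}(p^k+\delta Au^k)$$
$$u^{k+1}=\operatorname{prox}_{\alpha H}\big(u^k-\alpha A^T(2p^{k+1}-p^k)\big)$$

---

Both maps have fixed point set $Z$. Replacing $(u,p,H,J^*,A,\alpha,\delta)$ by $(p,u,J^*,H,-A^T,\delta,\alpha)$ exchanges them. Every result below therefore has a counterpart with the methods exchanged, and neither method is better in general.

### 2.2 Norms and Reflections

For $z=(u,p)$ define

$$\|z\|^2=\frac{|u|^2}{\alpha}+\frac{|p|^2}{\delta},\qquad \|z\|_\pm^2=\|z\|^2\pm2\langle p,Au\rangle .$$

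Completing the square in two ways gives

$$\|z\|_\pm^2=\frac{|u\pm\alpha A^Tp|^2}{\alpha}+\Big(\frac{|p|^2}{\delta}-\alpha|A^Tp|^2\Big)
=\frac{|p\pm\delta Au|^2}{\delta}+\Big(\frac{|u|^2}{\alpha}-\delta|Au|^2\Big).\tag{1}$$

The terms in parentheses are nonnegative. Thus $\|\cdot\|_\pm$ are seminorms, and they are norms if $\gamma<1$. The change of variables $\hat u=u/\sqrt\alpha$, $\hat p=p/\sqrt\delta$, $\hat A=\sqrt{\alpha\delta}\,A$ reduces the algorithms and the seminorms to the case $\alpha=\delta=1$.

Define the reflections

$$P(u,p)=\big(2\operatorname{prox}_{\alpha H}(u-\alpha A^Tp)-u,\ p\big),$$
$$Q(u,p)=\big(u,\ 2\operatorname{prox}_{\delta J^*}(p+\delta Au)-p\big).$$

Both fix every point of $Z$. The next lemma restates known structure. The seminorms come from He and Yuan [6], and the factorization is a form of the equivalence proved by O'Connor and Vandenberghe [7].

**Lemma 2.1.** *We have $T_u=\frac12(I+QP)$ and $T_p=\frac12(I+PQ)$. For all $z,z'$,*

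$$\|Pz-Pz'\|_+\le\|z-z'\|_-,\qquad \|Qz-Qz'\|_-\le\|z-z'\|_+ .$$

*Proof.* The two identities follow by substitution. If $P(u,p)=(\tilde u,p)$, then

$$\tilde u+\alpha A^Tp=(2\operatorname{prox}_{\alpha H}-I)(u-\alpha A^Tp).$$

The bound for $P$ now follows from the first expression in (1). The bound for $Q$ follows in the same way from the second. □

Hence $T_u$ is firmly nonexpansive for $\|\cdot\|_-$, and $T_p$ is firmly nonexpansive for $\|\cdot\|_+$.

Suppose $Z\ne\emptyset$ and put $d_\pm(z)=\inf_{z^*\in Z}\|z-z^*\|_\pm$. We use the standard consequences of firm nonexpansiveness; see, for example, [3]. Along a run of PDHGMp, both $d_+(z^k)$ and $\|z^{k+1}-z^k\|_+$ are nonincreasing. The squares of the latter sum to at most $d_+(z^0)^2$, so

$$\|z^{k+1}-z^k\|_+\le \frac{d_+(z^0)}{\sqrt{k+1}} .\tag{2}$$

The same holds for PDHGMu with $\|\cdot\|_-$. If $\gamma<1$, every run of either method converges to a point of $Z$ [2, 6].

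## 3 Comparison of PDHGMu and PDHGMp

### 3.1 A Lyapunov Function for the Pair

If $P$ is affine, then $PT_u=T_pP$, which is the relation used in [1]. In general this identity fails, and adding up the one step discrepancies gives a bound that grows with $k$. The following inequality shows that the discrepancies do not accumulate.

**Lemma 3.1.** *Let $X_-$ and $X_+$ be real vector spaces with positive semidefinite inner products. Let $P:X_-\to X_+$ and $Q:X_+\to X_-$ be nonexpansive, and define*

$$V(x,y)=\|Px-y\|_+^2+\|Qy-x\|_-^2 .$$

*If $x'=\frac12(x+QPx)$ and $y'=\frac12(y+PQy)$, then $V(x',y')\le V(x,y)$.*

*Proof.* Put $a=x'-x$, $b=y'-y$, and

$$E=Px-y,\quad E'=Px'-y',\quad F=Qy-x,\quad F'=Qy'-x' .$$

Note that $PQy=y'+b$ and $QPx=x'+a$. Nonexpansiveness of $P$ on the pairs $(x',Qy)$ and $(x',x)$ gives

$$\|E'-b\|_+^2\le\|F-a\|_-^2,\qquad \|E'-E+b\|_+^2\le\|a\|_-^2 .$$

Nonexpansiveness of $Q$ on the pairs $(y',Px)$ and $(y',y)$ gives

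$$\|F'-a\|_-^2\le\|E-b\|_+^2,\qquad \|F'-F+a\|_-^2\le\|b\|_+^2 .$$

Expanding the squares shows that

$$\|E'-b\|_+^2+\|E'-E+b\|_+^2-\|E-b\|_+^2-\|b\|_+^2=\|E'\|_+^2-\|E\|_+^2+\|E'-E\|_+^2 ,$$

and the same identity holds for $F,F',a$ in $X_-$. The sum of the four inequalities is therefore

$$V(x',y')+\|E'-E\|_+^2+\|F'-F\|_-^2\le V(x,y).\qquad\square$$

Define the residual $\rho(z)\geq 0$ by

$$\rho(z)^2=\frac1\alpha\big|u-\operatorname{prox}_{\alpha H}(u-\alpha A^Tp)\big|^2+\frac1\delta\big|p-\operatorname{prox}_{\delta J^*}(p+\delta Au)\big|^2 .$$

It vanishes exactly on $Z$. The next theorem does not require $Z$ to be nonempty.

**Theorem 3.2.** *If $\gamma\le1$, then for every $z$ and every $k\ge0$,*

$$\|T_u^kz-T_p^kz\|\le5\rho(z).$$

*Proof.* Write $x^k=T_u^kz=(u^k,p^k)$, $y^k=T_p^kz$ and $\rho=\rho(z)$. Each of $Pz-z$ and $Qz-z$ has a zero block, so the three seminorms agree on these vectors. Thus $V(z,z)=4\rho^2$, and Lemma 3.1 gives

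$$\|Px^k-y^k\|_+\le2\rho .$$

By Lemma 2.1 and the triangle inequality through $Qz$,

$$\|x^1-x^0\|_-=\tfrac12\|QPz-z\|_-\le\tfrac12\big(\|Pz-z\|+\|Qz-z\|\big)\le\sqrt2\,\rho .$$

For $k\ge1$, nonexpansiveness of $\operatorname{prox}_{\alpha H}$ and (1) imply

$$\|Px^k-x^k\|_+=\frac{2|u^{k+1}-u^k|}{\sqrt\alpha}\le2\|x^k-x^{k-1}\|_-\le2\sqrt2\,\rho .$$

Therefore $\|x^k-y^k\|_+\le(2+2\sqrt2)\rho\le5\rho$. By symmetry the same bound holds for $\|\cdot\|_-$. The result follows because $\|\cdot\|^2$ is the average of $\|\cdot\|_+^2$ and $\|\cdot\|_-^2$. □

The right side cannot be replaced by a quantity that tends to zero with $k$. Take $A=1$, $J(u)=(u-1)_+$, and let $H$ be the indicator function of $[0,\infty)$. From $z=(0,t)$ with $0<t\le\delta$, PDHGMu stops at $(0,0)$ and PDHGMp stops at $(\alpha t,0)$. These saddle points are at distance $\gamma\rho(z)$.

### 3.2 Worst Case Iteration Counts

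Fix a problem with $Z\neq\emptyset$. Its worst case errors are

$$e_u(k,R)=\sup_{d_-(z)\le R}d_-(T_u^kz),\qquad e_p(k,R)=\sup_{d_+(z)\le R}d_+(T_p^kz).$$

They are nonincreasing in $k$ and nondecreasing in $R$. Let $K_u(R,\varepsilon)$ be the least $k$ with $e_u(k,R)\le\varepsilon$, or $\infty$ if there is none. Define $K_p(R,\varepsilon)$ in the same way.

**Theorem 3.3.** *Suppose $\gamma\le1$ and $Z\ne\emptyset$. For all integers $k,l\ge0$,*

$$e_p(k+l,R)\le e_u(k,R)+\frac{2R}{\sqrt{l+1}} .\tag{3}$$

*If $0<\varepsilon\le R$ and $K\ge\max\{K_u(R,\varepsilon),36\}$ is an integer, then*

$$K_p(R,2\varepsilon)\le2K\left\lceil\frac{2\log(2R/\varepsilon)}{\log(K/4)}\right\rceil .\tag{4}$$

*Proof.* Let $d_+(z)\le R$, and put $y=T_p^lz$ and $x=Qy$. Since $Q$ fixes $Z$, we have $d_-(x)\le d_+(y)\le R$. By (2),

$$V(x,y)=\|PQy-y\|_+^2=4\|T_py-y\|_+^2\le\frac{4R^2}{l+1}.$$

Lemma 3.1 gives $\|PT_u^kx-T_p^ky\|_+\le2R/\sqrt{l+1}$. Since $P$ fixes $Z$, we also have

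$$d_+(PT_u^kx)\le d_-(T_u^kx)\le e_u(k,R).$$

These two bounds prove (3).

For (4), let $D_i=d_+(T_p^{2Ki}z)\le R$ and $\kappa=2/\sqrt K\le\frac13$. Apply (3) with $k=l=K$ and radius $D_i$ to get $D_{i+1}\le\varepsilon+\kappa D_i$. Hence

$$D_i\le\tfrac32\varepsilon+\kappa^iR .$$

This is at most $2\varepsilon$ once $i\ge2\log(2R/\varepsilon)/\log(K/4)$. □

For a fixed relative accuracy, the loss in (3) is additive. For example,

$$K_p(R,R/2)\le K_u(R,R/4)+63,$$

however ill conditioned the problem is.

**Corollary 3.4.** *Under the same assumptions, fix $R,a>0$. Then $e_u(k,R)=O(k^{-a})$ if and only if $e_p(k,R)=O(k^{-a})$.*

*Proof.* Suppose $e_u(K,R)\le CK^{-a}$, and use (4) with $\varepsilon=CK^{-a}$. For large $K$ the ceiling is bounded by a fixed integer $L$, so $e_p(2LK,R)\le2CK^{-a}$. Monotonicity in $k$ gives one implication, and symmetry gives the other. □

## 4 A Matching Lower Bound for Linear Programs

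The examples use one difference between the methods. Suppose the dual variable is constrained to be nonnegative. The primal step of PDHGMu then sees only nonnegative multipliers. The primal step of PDHGMp sees $2p^{k+1}-p^k$, which is negative when a multiplier drops to zero. We use this negative value to move the next coordinate away from its optimal value.

**Theorem 4.1.** *Let $\alpha,\delta,R>0$ and $0<\gamma\le1$, and let $K\ge18$ and $N\ge1$ be integers. There is a problem (P) with $m=n=N$, polyhedral $H$ and $J$, $\sqrt{\alpha\delta}\|A\|=\gamma$ and a unique saddle point, such that:*

1. *PDHGMu reaches the saddle point within $K$ iterations from every starting point.*
2. *$K_p(R,\varepsilon)\ge NK/3$ whenever $\varepsilon\le R\big(\gamma^2/(96K)\big)^N$.*

*Proof.* By rescaling, assume $\alpha=\delta=1$. With the conventions $u_{N+1}=0$ and $p_0=0$, define

$$(Au)_j=c(u_j+u_{j+1}),\qquad (A^Tp)_j=c(p_j+p_{j-1}).$$

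Choose $c>0$ so that $\|A\|=\gamma$. Then $\gamma/2\le c\le1$. Put

$$M=K-1,\qquad \omega=\frac{c^2}{24M},\qquad v_j=\frac RM\,\omega^{j-1},\qquad h_j=\frac{cv_j}{8}.$$

These numbers satisfy

$$Mv_{j+1}=\frac{ch_j}{3}\le\frac{v_j}{24}.\tag{5}$$

Let $H(u)=\sum_jv_ju_j$ on the box $0\le u_j\le Mv_j$, and $H=\infty$ elsewhere. Let

$$J(w)=\sum_jh_j(w_j-cv_j)_+ .$$

Then $J^*(p)=\sum_jcv_jp_j$ on the box $0\le p_j\le h_j$, and $J^*=\infty$ elsewhere. The origin is a saddle point.

*PDHGMu.* After one iteration, both variables lie in their boxes. Since $A^Tp^k\ge0$ for $k\geq1$, we have $u_j^{k+1}\le(u_j^k-v_j)_+$, and so $u^K=0$. Then $A(2u^K-u^{K-1})\le0$, which gives

$$p_j^K\le(h_j-cv_j)_+=0 .$$

Thus $T_u^K\equiv0$. This proves the first claim and the uniqueness of the saddle point.

*PDHGMp.* Start at $u^0=(R,0,\dots,0)$ and $p^0=0$, so that $d_+(z^0)=R$. Write $\Pi$ for projection onto an interval, and set

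$$\bar p^{\,k+1}=2p^{k+1}-p^k,\qquad g_j^k=c(u_j^k+u_{j+1}^k-v_j).$$

The iteration is

$$p_j^{k+1}=\Pi_{[0,h_j]}(p_j^k+g_j^k),\qquad
u_j^{k+1}=\Pi_{[0,Mv_j]}\big(u_j^k-v_j-c\bar p_j^{\,k+1}-c\bar p_{j-1}^{\,k+1}\big).$$

Since $-h_j\le\bar p_j^{\,k+1}\le2h_j$, we always have

$$\tfrac12v_j\le v_j+c\bar p_j^{\,k+1}\le2v_j .\tag{6}$$

We construct times $t_1,\dots,t_N$ such that

$$u_j^{t_j}\ge(M-4)v_j,\qquad p_{j-1}^k=0\quad\text{for all }k\ge t_j .\tag{7}$$

For $j=1$, take $t_1=0$. Suppose (7) holds for $j$. From time $t_j$ on, (6) shows that $u_j$ decreases by between $v_j/2$ and $2v_j$ per step until it is projected to zero, where it stays.

Let $k>t_j$. If $u_j^k>0$, then (5) gives

$$g_j^k-g_j^{k-1}\le-\frac{cv_j}{2}+\frac{cv_j}{24}\le-2h_j .$$

If $u_j^k=0$, then $g_j^k\le cv_j/24-cv_j\le-h_j$. In either case,

$$g_j^k\le\max\{g_j^{k-1}-2h_j,\ -h_j\}.\tag{8}$$

Let $\tau_j$ be the first $k\ge t_j$ with $g_j^k<h_j$. At that time $u_j<\frac98v_j$, so the integer $M-4-2(\tau_j-t_j)$ is at most $1$. Hence

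$$\tau_j-t_j\ge\frac{K-6}{2}\ge\frac K3 .\tag{9}$$

We have $g_j^{\tau_j-1}\ge h_j$, and (8) gives $g_j^k\le-h_j$ for all $k>\tau_j$. Consequently, for some $\theta\in[0,1]$,

$$p_j^{\tau_j}=h_j,\qquad p_j^{\tau_j+1}=\theta h_j,\qquad p_j^k=0\quad(k\ge\tau_j+2).$$

The corresponding extrapolated values are

$$\bar p_j^{\,\tau_j+1}=(2\theta-1)h_j,\qquad \bar p_j^{\,\tau_j+2}=-\theta h_j .$$

At least one of them is at most $-h_j/3$. If $j<N$, then (5) and (6) show that $u_{j+1}\ge(M-2)v_{j+1}$ at that time. If that time is $\tau_j+1$, the following step lowers $u_{j+1}$ by at most $2v_{j+1}$, because $\bar p_j^{\,\tau_j+2}\le0$. So (7) holds for $j+1$ with $t_{j+1}=\tau_j+2$.

By (9), $\tau_N\ge NK/3$. Since $\operatorname{prox}_{J^*}(0)=0$, formula (1) gives $|p^{k+1}|\le\|z^k\|_+$. Therefore

$$d_+(z^{\tau_N-1})\ge p_N^{\tau_N}=h_N\ge R\omega^N>R\Big(\frac{\gamma^2}{96K}\Big)^N\ge\varepsilon .$$

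It follows that $K_p(R,\varepsilon)\ge\tau_N\ge NK/3$. □

To compare this with (4), let $K\geq36$ and $R/(2\varepsilon)\ge96K/\gamma^2$. The largest admissible $N$ gives a linear program with $K_u(R,\varepsilon)\le K$ and

$$K_p(R,2\varepsilon)\ge\frac K3\left\lfloor\frac{\log\big(R/(2\varepsilon)\big)}{\log(96K/\gamma^2)}\right\rfloor .$$

This matches (4) up to a factor depending only on $\gamma$. For smaller $R/\varepsilon$, the bound (4) is already at most $K$ times such a factor.

## 5 Finite Termination versus Arbitrarily Slow Convergence

Theorem 3.3 needs a bound that is uniform over starting points. We now show that fast convergence of every single run of one method implies no rate for the other.

### 5.1 A Scalar Problem

Let $(v_j)$ and $(b_j)$ be strictly decreasing positive sequences that tend to zero, with $b_j/v_j\to0$. Take $A=1$, let $H$ be the indicator function of $[0,\infty)$, and let

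$$J(u)=\sum_{j\ge1}(v_j-v_{j+1})(u-b_j)_+ .\tag{10}$$

This function is convex and Lipschitz, and its slope jumps from $v_{j+1}$ to $v_j$ at $b_j$. It is positive for $u>0$, and $\partial J(0)=\{0\}$. Hence $(0,0)$ is the only saddle point.

**Lemma 5.1.** *Let $\alpha\delta<1$.*

1. *For every run of PDHGMu there is a $k_0$ such that $u^k=0$ for all $k\ge k_0$. Moreover, $0\le p^k\le v_j$ whenever $k\ge k_0+\sum_{i<j}\lceil v_i/(\delta b_i)\rceil$.*
2. *For every run of PDHGMp with $u^0>0$ and $p^0\ge0$, there are $C$ and $j_0$ such that*

$$u^k\ge\alpha\delta b_j-\alpha kv_{j+1}-\frac C{\sqrt k}\qquad\text{for all }k\ge1,\ j\ge j_0 .\tag{11}$$

*Proof.* Put $s=\alpha\delta$, $q^k=\alpha p^k$ and $a_j=\alpha v_j$. Let $\Phi(t)=\alpha\operatorname{prox}_{\delta J^*}(t/\alpha)$. The optimality condition for this proximal map says that $t-\Phi(t)=s\xi$ for some $\xi$ with $\Phi(t)\in\alpha\,\partial J(\xi)$. Hence $0\le\Phi\le a_1$, and

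$$\Phi(t)<a_j\ \Longrightarrow\ \Phi(t)\ge t-sb_j,\tag{12}$$
$$\Phi(t)>a_{j+1}\ \Longrightarrow\ \Phi(t)\le t-sb_j.\tag{13}$$

Letting $j\to\infty$ in (12) shows that $\Phi(t)>0$ for $t>0$.

*PDHGMu.* The iteration is

$$u^{k+1}=(u^k-q^k)_+,\qquad q^{k+1}=\Phi\big(q^k+s(2u^{k+1}-u^k)\big).$$

Since $q^k\geq0$ for $k\ge1$, the primal variable stays at zero if it vanishes at any time $k\ge1$. Suppose it never does. Then for $k\ge1$ we have $u^{k+1}=u^k-q^k$ and $0\le q^k<u^k$. By (12), for every $j$,

$$q^{k+1}\ge\min\{a_j,\ (1-s)q^k+su^{k+1}-sb_j\}.\tag{14}$$

The run converges, so $u^k\to0$. For each large $j$ there is thus a last index $k_j\ge2$ with $u^{k_j}\ge a_j$. By (14),

$$q^{k_j}\ge s(a_j-b_j).$$

For $k>k_j$ we have $q^k<u^k<a_j$. So for $k\ge k_j$, the minimum in (14) is its second entry.

Pass to a diagonal subsequence of $j$ along which $(u^{k_j+i},q^{k_j+i})/a_j$ converges for every $i\ge1$. Call the limit $(\bar u_i,\bar q_i)\in[0,1]^2$. Since $b_j/a_j\to0$,

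$$\bar u_{i+1}=\bar u_i-\bar q_i,\qquad \bar q_{i+1}\ge(1-s)\bar q_i+s\bar u_{i+1},\qquad \bar q_1\ge s(1-s).$$

All $\bar q_i$ are positive, and hence so are all $\bar u_i$. The ratios $r_i=\bar q_i/\bar u_i$ therefore lie in $(0,1)$. But

$$r_{i+1}-r_i\ge s+\frac{(1-s)r_i}{1-r_i}-r_i=\frac{(r_i-s)^2+s(1-s)}{1-r_i}\ge s(1-s)$$

for every $i$, which is impossible. Thus $u^k=0$ from some time $k_0\ge1$ on.

For $k\ge k_0$ we have $q^{k+1}=\Phi(q^k)$, and (13) gives

$$q^{k+1}\le\max\{a_{j+1},\ q^k-sb_j\}.$$

Once $q^k\le a_j$, at most $\lceil a_j/(sb_j)\rceil$ further steps bring it to $a_{j+1}$ or below, where it remains. Since $q^{k_0}\le a_1$, the first claim follows.

*PDHGMp.* Put $w^k=u^k+q^k$. The iteration is

$$q^k=\Phi(q^{k-1}+su^{k-1}),\qquad u^k=(w^{k-1}-2q^k)_+ .$$

Hence

$$w^k\ge w^{k-1}-q^k,\quad\text{with equality if }u^k>0.\tag{15}$$

If $q^k>a_{j+1}$, then (13) and $u^{k-1}\ge0$ give

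$$sb_j\le q^{k-1}+su^{k-1}-q^k\le w^{k-1}-q^k\le w^k.\tag{16}$$

We have $q^1>0$. Choose $j_0$ with $a_{j_0+1}<q^1$, and let $j\ge j_0$. Then $w^1\ge sb_j$. At each later step, either (16) holds or $w$ decreases by at most $a_{j+1}$. Therefore

$$w^k\ge sb_j-(k-1)a_{j+1}.\tag{17}$$

By (1) and (2), there is a $C$ with $|w^k-w^{k-1}|\le C/\sqrt k$ for all $k\ge1$. We consider three cases.

- If $q^k\le a_{j+1}$, then (11) follows from (17) and $u^k=w^k-q^k$.
- If $u^k>0$, then $q^k\le C/\sqrt k$ by (15), and (11) again follows from (17).
- If $u^k=0$ and $q^k>a_{j+1}$, then $w^k=q^k$, and (16) gives $sb_j\le C/\sqrt k$. The right side of (11) is then negative. □

### 5.2 Slow Convergence at Every Large Iteration

The bound (11) is useful on long but separated ranges of $k$. Two copies of the scalar problem can cover all large $k$ between them.

**Theorem 5.2.** *Let $(\eta_k)$ and $(\sigma_k)$ be positive nonincreasing sequences that tend to zero. Let $A=I$ on $\mathbb R^2$, and let $H$ be the indicator function of $[0,\infty)^2$. There is a convex Lipschitz function $J$ such that the origin is the only saddle point and the following hold for all $\alpha,\delta>0$ with $\alpha\delta<1$.*

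1. *Every run of PDHGMu satisfies $u^k=0$ for all large $k$, and $|p^k|/\eta_k\to0$.*
2. *Every run of PDHGMp with $u^0>0$ and $p^0\ge0$ componentwise satisfies $|u^k|/\sigma_k\to\infty$.*

*Proof.* We choose $v_j$, $b_j$ and $n_j$ recursively. First take $v_j>0$ so small that

$$v_j\le\frac{\eta_{j^3}}{j},\qquad v_j\le\frac{v_{j-1}}2\quad (j\ge2),\qquad n_{j-1}v_j\le\frac{b_{j-2}}{j-2}\quad (j\ge3).$$

Then put $b_j=v_j/j$. With $n_0=0$, choose an integer $n_j>n_{j-1}$ such that

$$n_j\ge b_j^{-3},\qquad \sigma_{n_j}\le b_j/j .$$

None of these choices involves $\alpha$ or $\delta$. Define

$$J(u_1,u_2)=\sum_{j\text{ odd}}(v_j-v_{j+2})(u_1-b_j)_++\sum_{j\text{ even}}(v_j-v_{j+2})(u_2-b_j)_+ .$$

Both algorithms act separately on the two coordinates. Each coordinate is a problem of the form (10), in which the slope following $v_j$ is $v_{j+2}$.

For PDHGMu, Lemma 5.1 gives $u^k=0$ for large $k$. Since $v_j/b_j=j$, the dual coordinate with the parity of $j$ lies in $[0,v_j]$ from iteration $k_0+O(j^2)$ on. Given a large $k$ and a coordinate, choose $j$ of the corresponding parity with $k^{1/3}\le j\le k^{1/3}+2$. That coordinate of $p^k$ is then at most $v_j\le\eta_k/j$. This proves the first claim.

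For PDHGMp, let $n_j\le k\le n_{j+1}$. Then

$$kv_{j+2}\le b_j/j,\qquad k^{-1/2}\le b_j^{3/2},\qquad \sigma_k\le b_j/j .$$

Apply (11) to the coordinate with the parity of $j$. For all large $j$,

$$|u^k|\ge b_j\Big(\alpha\delta-\frac\alpha j-C\sqrt{b_j}\Big)\ge\frac{\alpha\delta}{2}\,b_j\ge\frac{\alpha\delta}{2}\,j\,\sigma_k .$$

Since $j\to\infty$ as $k\to\infty$, the second claim follows. □

### 5.3 Termination of the Dual Variable

In Theorem 5.2, the dual iterates of PDHGMu converge as fast as we like. They cannot also be made to terminate from every starting point, in any finite dimension.

**Proposition 5.3.** *Suppose $\gamma<1$ and $Z=\{z^*\}$. If every run of PDHGMu reaches $z^*$ in finitely many steps, then so does every run of PDHGMp.*

*Proof.* Use coordinates centered at $z^*$ and the inner product of $\|\cdot\|_-$. Let $W=\{w:T_uw=0\}$. By hypothesis, $W\neq\{0\}$. Let $S$ be the closure of the set $\{w/\|w\|_-:w\in W,\ w\ne0\}$.

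Every $e\in S$ has positive inner product with some element of $W$. Since $S$ is compact, there is a $\kappa>0$ such that

$$\sup_{g\in W}\langle e,g\rangle_-\ge\kappa\qquad\text{for all }e\in S.$$

Suppose $T_uz=w\in W\setminus\{0\}$. For every $g\in W$, firm nonexpansiveness gives $\langle w,z-g\rangle_-\ge0$. Hence $\|z\|_-\ge\kappa$.

A run that starts in the ball $\|z\|_-<\kappa$ stays there. It therefore cannot reach $0$ for the first time at a step $k\ge2$. Since every run terminates, $T_u=0$ on this ball.

The primal step then gives $P(u,p)=(-u,p)$ near $0$. From $QP=-I$ we get $Q(u,p)=(u,-p)$ near $0$. Thus $T_p=0$ on a neighborhood of $0$, which every run of PDHGMp eventually enters. □

## 6 Extension to Douglas Rachford Splitting

For closed proper convex functions $f$ and $g$, write $R_f=2\operatorname{prox}_f-I$ and $R_g=2\operatorname{prox}_g-I$. The two Douglas Rachford operators are

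$$T=\tfrac12(I+R_gR_f),\qquad S=\tfrac12(I+R_fR_g).$$

ADMM is Douglas Rachford splitting applied to a dual problem [4], and exchanging its two blocks exchanges $T$ and $S$. The two methods compared in the constrained $l_1$ experiment of [5] also form such a pair. There $\alpha\delta=1$ and the measurement matrix has orthonormal rows.

### 6.1 Upper Bounds

Lemma 3.1 applies with $P=R_f$ and $Q=R_g$. Taking $y=R_fx$ gives

$$|R_fT^kx-S^kR_fx|\le2|Tx-x|\qquad\text{for all }k\ge0 .$$

This replaces the affine identity of [1] by an estimate that holds for all $f$ and $g$.

The map $R_f$ sends fixed points of $T$ to fixed points of $S$, and $R_g$ does the reverse. If these sets are nonempty, the proofs of Theorem 3.3 and Corollary 3.4 apply with the Euclidean distances to them. Only nonexpansiveness is used, so the same conclusions hold for two maximal monotone operators on a Hilbert space.

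### 6.2 Lower Bounds

The examples transfer through the lifting of [7]. Let $\gamma<1$ and rescale so that $\alpha=\delta=1$. Put $C=(I-AA^T)^{1/2}$ and $B=[A\ \ C]$. On $\mathbb R^m\times\mathbb R^n$ define

$$f(u,v)=\begin{cases}H(u)&\text{if }v=0,\\ \infty&\text{otherwise,}\end{cases}\qquad g(u,v)=J(Au+Cv).$$

The maps $L_\pm(u,p)=(u\pm A^Tp,\ \pm Cp)$ are invertible and satisfy $|L_\pm z|=\|z\|_\pm$. Since $BB^T=I$, we have $R_gy=y-2B^T\operatorname{prox}_{J^*}(By)$. Substitution gives $R_fL_-=L_+P$ and $R_gL_+=L_-Q$. Hence

$$TL_-=L_-T_u,\qquad SL_+=L_+T_p .$$

Theorem 4.1 with $\gamma=\frac12$ now shows that (4) is sharp up to an absolute constant for Douglas Rachford splitting.

Theorem 5.2 gives convex functions on $\mathbb R^4$ for which $T$ and $S$ both have the origin as their only fixed point. Every orbit of $T$ is $o(\eta_k)$, while $|S^ky|/\sigma_k\to\infty$ for every $y$ in a nonempty open cone.
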